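# Minimax Isotonic Estimation of a General Functional on a Convex Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Independent observations have laws $F_1,\dots,F_n$ in a convex class $\mathcal P$, and nothing links these laws except that $\theta(F_i)$ is nondecreasing in $i$. The functional $\theta$ has range $[0,1]$ and is continuous along mixtures. Either $\mathcal P$ is dominated, or it is weakly compact and $\theta$ is weakly continuous.

If $\theta$ lacks the Cauchy mean value property, no estimator is uniformly consistent. If it has the property, we determine the minimax mean absolute error for every $n$, up to absolute constants, from the Hellinger distances between the level sets of $\theta$. This error is never of smaller order than $n^{-1/3}$. One monotone estimator, built from minima of cumulative sums, attains it and satisfies an exponential bound at every point.

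For linear $\theta$ the pointwise bound is optimal, up to constants, at levels bounded away from 0 and 1. If in addition separated levels can be uniformly distinguished, we find the exact asymptotic minimax constant in Lévy distance.

Trimmed linear combinations of quantiles lack the mean value property. In a translation model with continuous errors and Lipschitz trimming weights, we prove Leurgans's conjecture that their max–min and convex minorant estimators are asymptotically equivalent.

AMS Subject Classifications: 62G05, 62G20, 62C20.

Key Words: Isotonic estimation, Cauchy mean value property, minimax risk, Hellinger distance.

## Significance and Explanation

An experimenter often knows that one feature of a response, such as its mean or median, rises with the dose, and knows nothing about how its other features change. This paper asks when that knowledge is enough to estimate the feature, and how many observations are needed.

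The first answer depends on pooling. If mixing two populations can move the feature outside the range of its two original values, no method is reliable. Trimmed means behave in this way.

Otherwise there is a simple rule for the models considered here. Cut the possible values into steps of the desired precision. For each step, find the size of an ordinary sample that can tell whether the feature lies below the step or above it. The sum of these sizes is, up to constants, the number of observations needed for the whole curve.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent with laws $F_1,\dots,F_n$, let $\theta$ be a functional, and suppose that the numbers $\mu_i=\theta(F_i)$ are nondecreasing. Estimating them is the generalized isotonic problem of Robertson and Wright (1975) and Leurgans (1979, 1982).

When $\theta$ is the mean, the usual estimator is the slope of the greatest convex minorant of the cumulative sums, whose limit law was given by Brunk (1970). Leurgans extended that law to weighted order statistics in a translation family. She found that two such estimators compare exactly as their counterparts do in a single sample.

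Two questions remain. Which functionals can be estimated from the order restriction alone? And does the one-sample problem still govern the isotonic problem when all estimators compete, and when $\theta$ is nonlinear or cannot be estimated at the root-$n$ rate? We answer both for continuous functionals on convex classes of laws, under Condition 1 below. Apart from the order restriction, $F_i$ may vary arbitrarily with $i$.

Section 2 states the general theorem. Section 3 treats four examples, including an exact minimax constant and Leurgans's conjecture. Section 4 proves the theorem, and section 5 relates it to earlier work.

## 2. The General Theorem

**Condition 1 (Convex Model).** $\mathcal P$ is a convex set of probability measures, $\theta$ maps $\mathcal P$ onto $[0,1]$, and $\lambda\mapsto\theta((1-\lambda)F+\lambda G)$ is continuous for all $F,G\in\mathcal P$. Moreover, one of the following holds:

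1. $\mathcal P$ is dominated by a $\sigma$-finite measure.
2. The sample space is Polish, $\mathcal P$ is weakly compact, and $\theta$ is weakly continuous.

**Condition 2 (Cauchy Mean Value).** For all $F,G\in\mathcal P$ and $0\le\lambda\le1$, the value $\theta((1-\lambda)F+\lambda G)$ lies between $\theta(F)$ and $\theta(G)$.

Let $\mathcal M_n$ be the set of $(F_1,\dots,F_n)\in\mathcal P^n$ with $\mu_1\le\dots\le\mu_n$. Put $\mu_i=0$ for $i<1$ and $\mu_i=1$ for $i>n$. The minimax risk is

$$R_n=\inf_{\tilde\mu}\ \sup_{\mathcal M_n}\ \frac1n\sum_{k=1}^nE|\tilde\mu_k-\mu_k| .$$

Let $h(F,G)=1-\int\sqrt{dF\,dG}$, which is jointly convex in $(F,G)$. For $0\le a\le b\le1$ define

$$H(a,b)=\inf\{h(F,G):\theta(F)\le a,\ \theta(G)\ge b\}.$$

Under the two conditions, $1/H(a,b)$ is, up to absolute constants, the size of an i.i.d. sample needed to test $\theta\le a$ against $\theta\ge b$ with error probabilities at most $1/4$. Lemma 4.2 supplies the test. We also use

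$$H_3(a,b)=\sup_{a\le c\le c'\le b}\min\{H(a,c),H(c,c'),H(c',b)\},\qquad K(m)=\sum_{j=1}^m\frac1{H\big(\frac{j-1}m,\frac jm\big)},$$

with $1/0=\infty$. Both $H$ and $H_3$ increase when the interval is enlarged. Let $m_n$ be the largest $m$ with $K(m)\le n$, or 1 if there is none.

**Theorem 2.1.** Assume Condition 1.

(a)  If Condition 2 fails, then $\inf_nR_n>0$.

(b)  If Condition 2 holds, there is an estimator $\hat\mu_1\le\dots\le\hat\mu_n$, whose construction uses only $\mathcal P$ and $\theta$, with the following property. For every member of $\mathcal M_n$, all $1\le k\le n$, $\ell\ge1$ and $0\le a\le b\le1$,

$$\begin{aligned}P\{\hat\mu_k\ge b\}&\le6e^{-\ell H_3(a,b)/2}\quad\text{if }\mu_{k+\ell-1}\le a,\\ P\{\hat\mu_k\le a\}&\le6e^{-\ell H_3(a,b)/2}\quad\text{if }\mu_{k-\ell+1}\ge b.\end{aligned}\tag{1}$$

(c)  If Condition 2 holds, then for this estimator and every $n$,

$$\frac1{256\,m_n}\le R_n\le\sup_{\mathcal M_n}\frac1n\sum_{k=1}^nE|\hat\mu_k-\mu_k|\le\frac{40}{m_n}.\tag{2}$$

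No logarithmic factor appears, and no regularity is required of $H$.

**Corollary 2.2.** Assume Condition 1. Then $R_n\to0$ if and only if Condition 2 holds and $H(a,b)>0$ for all $a<b$. Under Condition 2, $R_n\ge n^{-1/3}/275$ for every $n$.

Proof: We have $m_n\to\infty$ exactly when every $K(m)$ is finite, which gives the first assertion. Lemma 4.1(iii) and Hölder's inequality give $m^3\le(\pi^2/8)K(m)$. The second assertion now follows from (2). ∎

The estimator also adapts to the local behavior of $\mu$. For $x>0$ define

$$\omega(\eta)=\sup\{\theta(G)-\theta(F):h(F,G)\le\eta\},\qquad e_k(x)=\inf_{\ell\ge1}\{\mu_{k+\ell-1}-\mu_{k-\ell+1}+\omega(x/\ell)\}.$$

The modulus $\omega$ describes the hardest level, so a matching lower bound requires the level $\mu_k$ to be comparably hard. For $0<\kappa\le1/2$, call $a\in[\kappa,1-\kappa]$ *$\kappa$-typical* if

$$\max\{H(a-\kappa d,a),\,H(a,a+\kappa d)\}\le\tfrac12\min(\eta,1)\quad\text{whenever }0<d<\omega(\eta).$$

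**Corollary 2.3.** Under Conditions 1 and 2, for every member of $\mathcal M_n$, every $k$ and every $x>0$,

$$P\{|\hat\mu_k-\mu_k|>3e_k(x)\}\le12e^{-x/2}.$$

Suppose also that $\mu_k$ is $\kappa$-typical. Then there are two members of $\mathcal M_n$, one having the given sequence $\mu$, such that any estimator of the $k$th value errs by at least $\kappa e_k(x)/8$ with probability at least $4^{-x}/5$ under one of them.

Proof: If $b-a>3\omega(x/\ell)$, cutting $[a,b]$ into thirds shows that $H_3(a,b)\ge x/\ell$. So (1) gives the upper bound.

For the lower bound we may assume $e=e_k(x)>0$, and we note that $e\le1$. Let $\ell\ge1$ be least with $\mu_{k+\ell}-\mu_{k-\ell}\ge e/2$. The definition of $e$ then forces $\omega(x/\ell)>e/2$.

By symmetry, suppose $\mu_{k+\ell}\ge\mu_k+e/4$. Put $b=\mu_k+\kappa e/4$ and replace $\mu_i$ by $\max(\mu_i,b)$ for $i\ge k$. The new sequence is nondecreasing. At most $\ell$ terms change, and each of them has $H(\mu_i,b)\le\frac12\min(x/\ell,1)$.

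By Lemma 4.1(i), the two sequences can be realized by product laws $P,P'$ whose affinity is at least $2^{-x}$, less an arbitrarily small amount. Here we used $1-z/2\ge2^{-z}$ on $[0,1]$. The assertion follows from Le Cam's inequality

$$\int\min(dP,dP')\ge\tfrac12\Big(\int\sqrt{dP\,dP'}\Big)^2,\tag{3}$$

whose left side is the least sum of error probabilities of a test between $P$ and $P'$. ∎

Suppose, for instance, that $\omega(\eta)\asymp\eta^{1/\alpha}$, that $\mu_i=\mu(i/n)$, and that $|\mu(t)-\mu(s)|\asymp|t-s|^N$ near an interior point $s$. The rate at $s$ is then $n^{-N/(\alpha N+1)}$. The rates of Wright (1981) and Leurgans are the case $\alpha=2$.

## 3. Applications of the Theorem

### Example 1: Linear functionals

Call $\theta$ linear if it is affine on $\mathcal P$. Condition 2 then holds, and the formula for the risk simplifies.

**Corollary 1.** Assume Condition 1 with $\theta$ linear. Every $a\in[\kappa,1-\kappa]$ is $\kappa$-typical. If $n\ge2$ and $\ell_n$ is the least $\ell$ with $\omega(1/\ell)\le\ell/n$, then

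$$\frac{\ell_n}{2048\,n}\le R_n\le\frac{80\,\ell_n}n .$$

Proof: If $d<\omega(\eta)$, take $F,G$ with $\theta(G)-\theta(F)>d$ and $h(F,G)\le\min(\eta,1)$. For $Q\in\mathcal P$, the laws $\kappa F+(1-\kappa)Q$ and $\kappa G+(1-\kappa)Q$ have levels more than $\kappa d$ apart, and their distance $h$ is at most $\kappa\min(\eta,1)$. Since $\theta(Q)$ ranges over $[0,1]$, either level can be placed at $a$. Thus $a$ is $\kappa$-typical.

Write $\ell=\ell_n$, so that $2\le\ell\le n$. If $m<n/\ell$, every term of $K(m)$ is at most $\ell$. Hence $m_n\ge n/(2\ell)$.

If $m\ge4n/(\ell-1)$, use typicality with $\kappa=1/4$ and $d=4/m$. At least $m/4$ of the intervals defining $K(m)$ start in $[1/4,3/4]$, and each contributes at least $2(\ell-1)$. So $K(m)>n$, and $m_n\le8n/\ell$. Now apply (2). ∎

Take for instance the mean, on the laws with $EX\ge0$ and $E|X|^p\le1$, where $1<p\le2$. Truncation at $B$ and the Cauchy–Schwarz inequality bound $\omega(\eta)$ by a multiple of $(\eta B^{2-p})^{1/2}+B^{1-p}$. With $B=\eta^{-1/p}$ this is of order $\eta^{1-1/p}$. Moving mass $\eta$ from a point mass at 0 to $B$ shows that this order is attained. Hence $R_n\asymp n^{-(p-1)/(2p-1)}$, and the bounds of Corollary 2.3 hold even when the variances are infinite.

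### Example 2: The exact constant in Lévy distance

Call an estimate *$\delta$-accurate* if

$$\mu_{k-\lceil n\delta\rceil}-\delta\le\tilde\mu_k\le\mu_{k+\lceil n\delta\rceil}+\delta\quad\text{for all }1\le k\le n.$$

For laws $F,G$ with densities $f,g$, put $\rho_s(F,G)=\int f^{1-s}g^s$. This is concave in $(F,G)$ and log-convex in $s$. The Chernoff information is $C(F,G)=-\inf_{0<s<1}\log\rho_s(F,G)$. Define

$$C(\delta)=\inf\{C(F,G):\theta(G)-\theta(F)\ge\delta\},\qquad\delta_n=\inf\{\delta\in(0,\tfrac12]:2n\delta\,C(2\delta)\ge\log(1/\delta)\}.$$

**Theorem 3.1.** Assume Condition 1, with $\theta$ linear and $C(\delta)>0$ for all $\delta>0$. Let $0<\varepsilon<1$.

(a)  Some monotone estimators are $(1+\varepsilon)\delta_n$-accurate with probability tending to 1, uniformly over $\mathcal M_n$.

(b)  For any estimators, the infimum over $\mathcal M_n$ of the probability of being $(1-\varepsilon)\delta_n$-accurate tends to 0.

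Proof: Mixing laws of levels 0 and 1 gives $C(\delta)\le-\log(1-\delta)$. It follows that $\delta_n\to0$ and $\log(1/\delta_n)/(n\delta_n)\to0$. It suffices to take $\varepsilon<1/15$ and to prove the claims with factors $1\pm O(\varepsilon)$.

*Upper bound.* Let $\delta=(1+\varepsilon)\delta_n$ and $c=C(2\delta)$, so that $2n\delta c\ge\log(1/\delta)$. Fix $a\in[\delta,1-\delta]$ and consider the pairs with $\theta(F)\le a-\delta$ and $\theta(G)\ge a+\delta$.

Since $-\log\rho_s$ is concave and nonnegative in $s$, each pair has $\rho_s\le e^{-(1-2\varepsilon)c}$ for some $s\in[\varepsilon,1-\varepsilon]$. By the minimax theorem quoted in section 4, one $s$ serves for all pairs. Let $\psi$ be given by Lemma 4.2 with $q=e^{-(1-3\varepsilon)c}$.

Put $v=\lceil(1+5\varepsilon)n\delta\rceil$. On a window $W$ of $2v+1$ consecutive indices, answer "high" at level $a$ if $\sum_W\psi(X_i)\ge0$, and "low" otherwise. Always answer "high" for $a<\delta$ and "low" for $a>1-\delta$. Call "high" wrong if $\max_W\mu\le a-\delta$, and "low" wrong if $\min_W\mu\ge a+\delta$. By Markov's inequality, a given answer is wrong with probability at most $q^{2v+1}\le\delta^{1+\varepsilon}$.

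Run bisection over the multiples of $\varepsilon\delta$, from 0 to the first one that is at least 1. It ends with a level $T_W$ answered "high" whose successor is answered "low". The first wrong "high", if there is one, occurs at a node whose interval straddles the fixed boundary beyond which "high" is wrong. Such nodes lie on one path of the search tree. The same is true for "low". So, except with probability $O(\delta^{1+\varepsilon}\log(1/\delta))$,

$$\min_W\mu-(1+\varepsilon)\delta\le T_W\le\max_W\mu+\delta .$$

Use the $O(1/\delta)$ windows inside $\{1,\dots,n\}$ that are centered at multiples of $\lceil\varepsilon n\delta\rceil$. With probability tending to 1 the display holds for all of them. For $k\le n-v$ let $\tilde\mu_k$ be the largest $T_W$ with center at most $k$, or 0 if there is none. For $k>n-v$ let $\tilde\mu_k=1$. This estimator is monotone, and on that event it is $(1+7\varepsilon)\delta$-accurate for large $n$.

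*Lower bound.* We first show that $C(F,G)\le c\le1$ implies

$$\int\min(dF^{\otimes w},dG^{\otimes w})\ge\exp\{-(1+2\varepsilon)wc-B_\varepsilon\sqrt{wc}\},\tag{4}$$

where $B_\varepsilon$ depends only on $\varepsilon$.

The convex function $\phi(s)=\log\rho_s$ takes values in $[-c,0]$. Let $s$ minimize it over $[\varepsilon,1-\varepsilon]$. Under the $w$-fold product of $f^{1-s}g^s/\rho_s$, the sum $L$ of the values $\log(g/f)$ has mean $w\phi'(s)$. Its variance is at most $B_\varepsilon^2wc$, because $f^{1-s}g^s\log^2(g/f)$ is bounded by a multiple of $(\sqrt f-\sqrt g)^2$, whose integral is at most $2c$.

The left side of (4) equals $e^{w\phi(s)}Ee^{-u(L)}$, where $u(L)=sL^++(1-s)L^-$ is 1-Lipschitz. If $\phi'(s)>0$, then $s=\varepsilon$ and convexity gives $\phi'(s)\le2c$. The case $\phi'(s)<0$ is symmetric. Thus $u(EL)\le2\varepsilon wc$, and Jensen's inequality proves (4).

Now let $\delta=(1-\varepsilon)\delta_n$ and $c=\log(1/\delta)/(2n\delta)$. Then $c>C(2\delta)$ and $c\to0$. Choose $F,G$ with $C(F,G)\le c$ and $\theta(G)-\theta(F)=2\delta$, moving $G$ toward $F$ if necessary. Choose $Q$ with $|\theta(Q)-\theta(F)|\ge1/2$. Consider the pairs

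$$(1-\lambda)F+\lambda Q,\quad(1-\lambda)G+\lambda Q,\qquad\lambda=0,4\delta,8\delta,\ldots\le\varepsilon.$$

They have Chernoff information at most $c$. Their levels bound at least $\varepsilon/(4\delta)$ nonoverlapping intervals, each of length at least $2(1-\varepsilon)\delta$.

Put $\delta'=(1-4\varepsilon)\delta$. Assign to these pairs, in increasing order of level, consecutive blocks of $w=2\lceil n\delta'\rceil+1$ indices. For large $n$ the blocks fit, and the remaining indices are given level 1. An independent fair coin chooses which law of each pair holds throughout its block.

A $\delta'$-accurate estimate reveals all the coins. Since $wc\sim(1-4\varepsilon)\log(1/\delta)$, the right side of (4) eventually exceeds $\delta^{1-\varepsilon}$. The blocks are independent, so the probability of guessing all the coins is at most $(1-\delta^{1-\varepsilon}/2)^{\varepsilon/(4\delta)}\to0$. ∎

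For the mean of an arbitrary law on $[0,1]$ we have $C(\delta)=-\frac12\log(1-\delta^2)$. Indeed, means $\delta$ apart force total variation distance at least $\delta$, hence $\rho_{1/2}^2\le1-\delta^2$. The Bernoulli laws with means $(1\pm\delta)/2$ attain this value of $C$. Thus $\delta_n\sim(\log n/(12n))^{1/3}$.

### Example 3: A median under current status censoring

Here the functional is neither linear nor estimable at the root-$n$ rate. A failure time $Y\in[0,1]$ has a distribution function $D$ such that $D(y)-y/2$ is nondecreasing on $[0,1]$. One observes $X=(T,1\{Y\le T\})$, where $T$ is uniform on $[0,1]$ and independent of $Y$. Let $\theta$ be the median of $D$.

**Corollary 2.** In this model $R_n\asymp n^{-1/4}$, and every $a\in[\kappa,1-\kappa]$ is $\kappa$-typical.

Proof: The law of $X$ determines $D$, and the class is convex and dominated. Two medians differ by at most $2\|D-D'\|_\infty$, and the median of a mixture lies between those of its components. So both conditions hold.

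If $D$ has median at most $a$ and $D'$ has median at least $b$, then $D-D'\ge(b-a)/2$ on $(a,b)$. Bernoulli laws with means $d$ apart have $h\ge d^2/2$. Hence $H(a,b)\ge(b-a)^3/8$.

Conversely, take half the uniform law, add masses $(1-b)/2$ at 0 and $a/2$ at 1, and put the remaining mass $(b-a)/2$ at $a$ or at $b$. The medians are $a$ and $b$. The two distribution functions differ only on $[a,b)$, where they are $(b-a)/2$ apart and lie on opposite sides of $1/2$. Bernoulli laws on opposite sides of $1/2$ have $h\le2d^2$, so $H(a,b)\le(b-a)^3/2$.

These bounds give typicality and $2m^4\le K(m)\le8m^4$. ∎

### Example 4: Trimmed linear combinations of order statistics

Let $J\ge0$ be bounded, with integral 1 and compact support in $(0,1)$. Put $\Lambda(u)=\int_0^uJ$ and $\theta_J(F)=\int_0^1J(u)F^{-1}(u)\,du$.

**Corollary 3.** If $\mathcal P$ consists of all laws on $[0,1]$ and $\theta=\theta_J$, then $\inf_nR_n>0$.

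Proof: Let $[\alpha,1-\beta]$ be the convex hull of the support of $J$. Choose $p\in(\alpha,1-\beta)$ with $\alpha/p\ne\beta/(1-p)$. Let $G$ have mass $p$ at 0 and $1-p$ at 1, and let $F$ be the point mass at $a=\theta_J(G)\in(0,1)$. Then

$$\theta_J((1-\lambda)F+\lambda G)-a=-a\Lambda(\lambda p)+(1-a)\{1-\Lambda(1-\lambda(1-p))\}.$$

For $\lambda$ strictly between $\alpha/p$ and $\beta/(1-p)$, exactly one term on the right is nonzero. So Condition 2 fails. ∎

Some further assumption, such as Leurgans's translation model, is therefore necessary for these functionals. In that model she conjectured that two estimators have the same asymptotic behavior (1979, section 5).

Fix $s\in(0,1)$ and let $k=\lceil ns\rceil$. For an interval $W$ of $\ell$ indices, let $T(W)=\ell^{-1}\sum_jJ(j/(\ell+1))X_{(j)}$, where the $X_{(j)}$ are the ordered observations in $W$. The Robertson–Wright estimator is

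$$\bar\mu_n(s)=\max_{i\le k}\min_{j\ge k}T[i,j].$$

Her convex minorant estimator $\mu_n(s)$ is obtained by replacing $T[i,j]$ with the average of $T[i,k]$ and $T[k+1,j]$, weighted by their sizes.

**Theorem 3.2.** Assume the following.

1. $X_i=\mu(i/n)+\epsilon_i$, where the errors are i.i.d. with continuous distribution function $F$ and $\theta_J(F)=0$.
2. $J$ is as above and is Lipschitz.
3. $\mu$ is nondecreasing, and $\mu(s+t)-\mu(s)\sim A\,\mathrm{sgn}(t)|t|^N$ as $t\to0$, for some $A,N>0$.

Then $n^\gamma(\bar\mu_n(s)-\mu_n(s))\to0$ in probability, where $\gamma=N/(2N+1)$.

Proof: Put $w_n=n^{2\gamma}$ and

$$\varphi(e)=\int J(F(y))\,(F(y)-1\{e\le y\})\,dy,\qquad\xi_i=\mu(i/n)+\varphi(\epsilon_i).$$

The variables $\varphi(\epsilon_i)$ are bounded and centered, with variance $\sigma^2>0$. Let $\xi^*$ be the isotonized mean of the $\xi_i$ at $k$. Then $n^\gamma(\xi^*-\mu(s))$ converges in law (Wright 1981). We show that both estimators equal $\xi^*+o_p(n^{-\gamma})$.

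For independent centered $Z_i$ with variances at most $v$, Doob's inequality on dyadic blocks gives

$$E\max_j|Z_1+\dots+Z_j|/(j\vee w_n)=O(\sqrt v\,n^{-\gamma}).\tag{5}$$

*Linearization.* Fix $B$. Let a prime indicate that $\mu(i/n)$ has been clipped to $[\mu(s)-Bn^{-\gamma},\mu(s)+Bn^{-\gamma}]$, and write the clipped value as $\mu(s)+c_i$. We claim that, uniformly over intervals $W$ that contain $k$ or start at $k+1$,

$$\frac{|W|}{|W|\vee w_n}\,\big|T'(W)-\bar\xi'(W)\big|=o_p(n^{-\gamma}),\tag{6}$$

where $\bar\xi'(W)$ is the average over $W$.

Intervals of length at most a fixed $\ell_0$ contribute $O_p(1/w_n)$. Let $F_W$ be the empirical distribution function of the $c_i+\epsilon_i$, $i\in W$. Given a small $\zeta>0$, the Glivenko–Cantelli theorem and the uniform continuity of $F$ give $\|F_W-F\|_\infty\le\zeta$ for all longer $W$. This holds with probability at least $1-\zeta$ once $\ell_0$ and $n$ are large.

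On that event, the order statistics receiving weight lie in a fixed compact set. Their weights differ from the increments of $\Lambda$ by $O(|W|^{-2})$. Hence, for a compact interval $S$ not depending on $\zeta$,

$$\begin{aligned}T'(W)-\mu(s)&=\int_S\{\Lambda(F)-\Lambda(F_W)\}\,dy+O(1/|W|)\\&=\frac1{|W|}\sum_W\varphi(c_i+\epsilon_i)+O(\zeta)\int_S|F_W-F|\,dy+O(1/|W|).\end{aligned}$$

Multiply the last integral by $|W|/(|W|\vee w_n)$ and maximize over $W$. The result has expectation $O(n^{-\gamma})$. To see this, apply (5) for each $y$, and note that $\int\{F(y+Bn^{-\gamma})-F(y-Bn^{-\gamma})\}\,dy=2Bn^{-\gamma}$.

Finally, $\varphi(c_i+\epsilon_i)=\varphi(\epsilon_i)+c_iJ(F(\epsilon_i))+o(n^{-\gamma})$ uniformly, and $EJ(F(\epsilon_i))=1$. Applying (5) to $c_i\{J(F(\epsilon_i))-1\}$ and letting $\zeta\to0$ proves (6). It follows that (6) also holds for the weighted average defining $\mu_n(s)$. From here on, $T$ denotes either statistic.

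*Localization.* Fix $x$ and put $a_n=\mu(s)+xn^{-\gamma}$. Let $j^*$ minimize $S_j=\sum_{i\le j}(\xi_i-a_n)$ over $j\ge k$.

The process $n^{-\gamma}(S_{k+\lfloor tw_n\rfloor}-S_k)$ converges on compact sets to a Brownian motion of variance $\sigma^2$ plus $At^{N+1}/(N+1)-xt$. The limit starts at 0 and almost surely takes negative values. Large $t$ are excluded by (5) and the convexity of the drift. So, for small $\eta$, we have $(j^*-k)/w_n\in[\eta,1/\eta]$ with limiting probability as close to 1 as desired.

If $\xi^*\le a_n$, then $\bar\xi[i,j^*]\le a_n$ for all $i\le k$. Choose $L$ large, and then $B$ so large that the clipping is inactive on $[k-Lw_n,k+w_n/\eta]$. For $i<k-Lw_n$, the average of the $n^\gamma c_j$ over $[i,j^*]$ is at most their average over that fixed interval. The limit of the latter tends to $-\infty$ as $L\to\infty$. By (5), therefore, $\bar\xi'[i,j^*]\le a_n$ for all $i\le k$, outside an event of small probability.

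Clipping only raises the observations with indices up to $j^*$, and $T$ is nondecreasing in each observation. By (6),

$$\max_i\min_jT[i,j]\le\max_iT'[i,j^*]\le a_n+o_p(n^{-\gamma}).$$

Thus, for each $\delta>0$, the probability that $\xi^*\le a_n$ while the estimator exceeds $a_n+\delta n^{-\gamma}$ tends to 0. Using the minimizer of $S_j$ over $j<k$ gives the reverse statement. Since $n^\gamma(\xi^*-\mu(s))$ is tight, a finite grid of values of $x$ completes the proof. ∎

## 4. Proof of Theorem 2.1

The proof has five steps:

1. Condition 2 is necessary.
2. $H$ is superadditive.
3. Each interval of levels can be tested by a cumulative sum.
4. These tests combine into an estimator satisfying (1).
5. The risk satisfies (2).

Throughout, $F_\lambda=(1-\lambda)F+\lambda G$.

**Step 1.** If Condition 2 fails, then on some segment $\theta$ rises above, or falls below, both of its end values. By continuity there are two laws $F,G$ of a common level $a$, with a mixture $F_\lambda$ of level $b\ne a$.

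Choose the law of each observation independently to be $G$ with probability $\lambda$, and $F$ otherwise. Every such choice belongs to $\mathcal M_n$ and has $\mu_i\equiv a$. Unconditionally the data are i.i.d. from $F_\lambda$, and this is also their law under a member of $\mathcal M_n$ with $\mu_i\equiv b$. Hence $R_n\ge|a-b|/2$, which proves (a). From now on Condition 2 is assumed.

**Step 2.** The following lemma will bound the number of tests that can matter at each stage of the construction.

**Lemma 4.1.** Let $a=c_0\le c_1\le\dots\le c_m=b$.

(i)  The infimum defining $H(a,b)$ may be restricted to $\theta(F)=a$ and $\theta(G)=b$.

(ii)  $\sum_jH(c_{j-1},c_j)\le H(a,b)$.

(iii)  $\sum_jH(c_{j-1},c_j)^{1/2}\le\pi/\sqrt8$.

Proof: Take $\theta(F)\le a$ and $\theta(G)\ge b$, and let $\lambda_j$ be the first $\lambda$ with $\theta(F_\lambda)=c_j$. These numbers are nondecreasing in $j$.

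For $\lambda\le\lambda'$, the laws $F_\lambda$ and $F_{\lambda'}$ are obtained by adding $(\lambda'-\lambda)F$ and $(\lambda'-\lambda)G$ to the same measure. Convexity gives $h(F_\lambda,F_{\lambda'})\le(\lambda'-\lambda)h(F,G)$, which proves (i) and (ii).

Also, $F_\lambda$ is the image of a Bernoulli($\lambda$) law under a fixed Markov kernel. With $\lambda=\sin^2t$ and $\lambda'=\sin^2t'$, where $t,t'\in[0,\pi/2]$, it follows that $h(F_\lambda,F_{\lambda'})\le1-\cos(t'-t)\le(t'-t)^2/2$. This proves (iii). ∎

**Step 3.** We use the following minimax theorem (Fan 1953). Let a real function on a product of convex sets be convex in its first argument and concave in its second. Then $\inf\sup=\sup\inf$, provided either that the first set is compact and the function is lower semicontinuous on it, or that the second set is compact and the function is upper semicontinuous on it.

**Lemma 4.2.** Let $0<s<1$, $\mathcal A=\{F:\theta(F)\le a\}$ and $\mathcal B=\{G:\theta(G)\ge b\}$. If $\sup_{\mathcal A\times\mathcal B}\rho_s<q$, there is a bounded measurable $\psi$ with

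$$\sup_{\mathcal A}E_Fe^{s\psi}\le q,\qquad\sup_{\mathcal B}E_Ge^{-(1-s)\psi}\le q .$$

Proof: Both sets are convex, by Condition 2. The function

$$\Phi(\psi;F,G)=(1-s)E_Fe^{s\psi}+sE_Ge^{-(1-s)\psi}$$

is convex in $\psi$ and affine in $(F,G)$. When $\psi$ is $\log(g/f)$ truncated to $[-B,B]$, its value is at most $\rho_s(F,G)+e^{-sB}+e^{-(1-s)B}$. Fix $B$ so that the supremum of this bound is below $q$.

If a probability measure $\nu$ dominates $\mathcal P$, the set $\{|\psi|\le B\}$ is weakly compact in $L^2(\nu)$. On this set $\Phi$ is convex and norm continuous, hence weakly lower semicontinuous. In the other case of Condition 1, $\mathcal A\times\mathcal B$ is compact. We then restrict to continuous $\psi$ with $|\psi|\le B$, which does not change $\inf_\psi\Phi$.

In either case the minimax theorem yields one $\psi$ for which the two suprema $\alpha,\beta$ in the statement satisfy $(1-s)\alpha+s\beta\le q$. Adding a constant to $\psi$ makes both equal to $\alpha^{1-s}\beta^s\le q$. ∎

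Let $I=[a,b]$ have $H(a,b)>\eta$. Applying the lemma with $s=1/2$ and halving $\psi$ gives a score $\psi_I$ with $E_Fe^{\psi_I}\le e^{-\eta}$ on $\mathcal A$ and $E_Ge^{-\psi_I}\le e^{-\eta}$ on $\mathcal B$. Let $\tau_I$ be the first minimizer of $S_u=\sum_{i\le u}\psi_I(X_i)$ over $0\le u\le n$. Then

$$P\{\tau_I<k\}\le e^{-\ell\eta}\ \text{ if }\mu_{k+\ell-1}\le a,\qquad P\{\tau_I\ge k\}\le e^{-\ell\eta}\ \text{ if }\mu_{k-\ell+1}\ge b.\tag{7}$$

For the first bound put $z=k+\ell-1$, which is at most $n$ because $a<1$. The sequence $\exp(S_z-S_{z-t}+t\eta)$, $0\le t\le z$, is a nonnegative supermartingale starting at 1. If $\tau_I<k$, it is at least $e^{\ell\eta}$ at $t=z-\tau_I$. The maximal inequality gives the bound. For the second bound, use $\exp(S_{k-\ell}-S_{k-\ell+t}+t\eta)$.

**Step 4.** For $j\ge1$, partition $[0,1]$ into the largest possible number of closed intervals having $H>2^{-j}$. By Lemma 4.1(ii) there are fewer than $2^j$ of them. Call them the $j$-cells, and give each its $\tau_I$ from Step 3, with $\eta=2^{-j}$. If $H(0,1)\le2^{-j}$, there are no $j$-cells.

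Call an interval *$j$-short* if it has $H_3\le2^{-j}$. Two facts will be used.

(A)  An interval covered by at most two adjacent $j$-cells is $j$-short. Otherwise those cells could be replaced by three, contrary to maximality.

(B)  A $(j-1)$-short interval contains at most five $j$-cells. Otherwise six consecutive cells would form three pairs, each with $H>2^{-(j-1)}$ by Lemma 4.1(ii).

For each $k$ we define nested intervals $[u_j,v_j]$, starting from $[u_0,v_0]=[0,1]$.

- Let $u_j$ be the maximum of $u_{j-1}$ and of the left ends of those $j$-cells $I\subset[0,v_{j-1}]$ for which $\tau_I<k$.
- Let $v_j$ be the minimum of $v_{j-1}$ and the second endpoint of the $j$th partition lying strictly above $u_j$. If there are fewer than two such endpoints, let $v_j=v_{j-1}$.

Then $u_j<v_j$. The interval $[u_j,v_j]$ is $j$-short, by (A) if there are $j$-cells and trivially otherwise. By induction on $j$, both ends are nondecreasing in $k$. Define $\hat\mu_k=\lim_ju_j$. It is nondecreasing in $k$ and belongs to every $[u_j,v_j]$.

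To prove (1) we may assume $H_3(a,b)>0$. Let $j_0$ be least with $2^{-j_0}<H_3(a,b)$, so that $2^{-j_0}\ge H_3(a,b)/2$.

Suppose $\mu_{k+\ell-1}\le a$ and $\hat\mu_k\ge b$. A $j_0$-short interval cannot contain $[a,b]$, so $u_{j_0}>a$. Let $j\le j_0$ be the first stage with $u_j>a$. Then $u_j$ is the left end of a $j$-cell $I\subset[a,v_{j-1}]$ with $\tau_I<k$. Since $u_{j-1}\le a$, the interval $[a,v_{j-1}]$ is $(j-1)$-short. By (B), $I$ is one of the first five $j$-cells contained in $[a,1]$. These cells are not random, so (7) gives

$$P\{\hat\mu_k\ge b\}\le5\sum_{j\le j_0}e^{-\ell2^{-j}}\le\frac{5q}{1-q},\qquad q=e^{-\ell2^{-j_0}}.$$

As $\min\{1,5q/(1-q)\}\le6q$, the first line of (1) follows.

Suppose instead that $\mu_{k-\ell+1}\ge b$ and $\hat\mu_k\le a$. Then $v_{j_0}<b$. At the first stage with $v_j<b$, the point $v_j$ is the right end of a $j$-cell $I$ whose left end exceeds $u_j$. The definition of $u_j$ forces $\tau_I\ge k$. Also $I\subset[u_{j-1},b]$, which is $(j-1)$-short, so $I$ is one of the last five $j$-cells contained in $[0,b]$. The same sum proves the second line of (1), and hence (b).

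**Step 5.** Fix $m$, and write $t_j=j/m$ and $\eta_j=H(t_{j-1},t_j)$. Counting the points $t_j$ between $\mu_k$ and $\hat\mu_k$ gives

$$m|\hat\mu_k-\mu_k|\le4+\sum_{j=0}^{m-3}\big(1\{\mu_k\le t_j,\ \hat\mu_k\ge t_{j+3}\}+1\{\hat\mu_k\le t_j,\ \mu_k\ge t_{j+3}\}\big).$$

Fix $j$ and let $z$ be the last index with $\mu_z\le t_j$. Apply (1) with $\ell=z-k+1$. The first indicator, summed over $k$, has expectation at most

$$\sum_{\ell\ge1}\min\{1,6e^{-\ell H_3(t_j,t_{j+3})/2}\}\le\frac{2(1+\log6)}{H_3(t_j,t_{j+3})}\le6\Big(\frac1{\eta_{j+1}}+\frac1{\eta_{j+2}}+\frac1{\eta_{j+3}}\Big).$$

The second indicator is treated in the same way. The risk is therefore at most $(4+36K(m)/n)/m$. Taking $m=m_n$ gives the upper bound in (2). If no $m$ has $K(m)\le n$, that bound is trivial.

For the lower bound take $m=m_n+1$, so that $K(m)>n$. Divide the indices into consecutive blocks of sizes $0\le n_j\le\lceil1/\eta_j\rceil$, $j=1,\dots,m$.

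By Lemma 4.1(i), choose $F,G$ of levels $t_{j-1},t_j$ with $h(F,G)$ arbitrarily close to $\eta_j$. One of the pairs $(F,F_{1/2})$ and $(F_{1/2},G)$ has levels at least $1/(2m)$ apart. Its levels lie in $[t_{j-1},t_j]$, and its distance $h$ is at most $h(F,G)/2$. Up to an arbitrarily small error, the affinity of its $n_j$-fold products is at least

$$(1-\eta_j/2)^{n_j}\ge2^{-\eta_jn_j}\ge\tfrac14 .$$

Let independent fair coins select one law of the $j$th pair for all of the $j$th block. Every outcome belongs to $\mathcal M_n$, and the other blocks carry no information about the $j$th coin. By (3), the Bayes risk at each index is at least $\frac12\cdot\frac1{2m}\cdot\frac1{32}$, again up to an arbitrarily small error. Hence $R_n\ge1/(128m)\ge1/(256m_n)$. ∎

## 5. Remarks

The earlier optimality theory known to us treats particular functionals. For the mean, see Zhang (2002) on global risk and Cator (2011) on local rates. Baraud (2026) bounds the absolute error of least squares under a $p$th moment, and his bound yields the same rate as Example 1. Mösching and Dümbgen (2020) give rates for quantiles under stochastic ordering. For general functionals, Robertson and Wright (1975) use the Cauchy mean value property as a hypothesis in proving consistency. Jordan, Mühlemann and Ziegel (2022) characterize the empirical solutions for identifiable functionals. We know of no earlier minimax formula covering general functionals.

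Several tools come from the one-sample problem.

- Lemma 4.2 is a form of the theorem of Le Cam (1986) and Birgé (1984) on testing convex sets. Its expression through a score follows Goldenshluger, Juditsky and Nemirovski (2015).
- Donoho and Liu (1991) connected the modulus $\omega$ with minimax rates for linear functionals, and built estimators from tests by binary search.
- Juditsky and Nemirovski (2020) extended bisection to nonlinear functionals such as quantiles, with logarithmic losses.

Step 4 avoids such losses by measuring cells with $H$ rather than by length. Superadditivity then leaves five relevant tests at each stage.

The convex minorant is still present in the construction. With the score $x-a$, the minimizer $\tau$ is the place where the slope of the minorant crosses $a$, as in the switching relation of Groeneboom (1985). Our estimator uses a different score for each cell.

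The mixture obstruction in Step 1 is familiar from the theory of elicitation (Osband 1985), and Noarov and Roth (2023) use it for multicalibration. That weighted order statistics seldom have the mean value property is known from Leurgans (1981) and Wang and Ziegel (2015). Corollary 3 draws the consequence for all estimators.

Theorem 3.1 follows the pattern of the exact sup-norm constants of Korostelev (1993), and the tilting argument for (4) is that of Shannon, Gallager and Berlekamp (1967). Distances of Lévy type were used for monotone regression by Dümbgen (1998).

The results have limits. The estimator $\hat\mu$ requires knowledge of $\mathcal P$, its scores need not have a closed form, and we prove no limit law for it. The exact constant is obtained only for linear functionals, and by a different estimator. The general theorem concerns linear orders and convex classes. In particular, it does not give the minimax risk in a translation model whose error law is common to all observations.
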